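# A SHORT PROOF OF THE GUO–LIN CONVERGENCE THEOREM FOR A GLOBALIZED LEVENBERG–MARQUARDT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the convergence theorem of Guo and Lin for a line search Levenberg–Marquardt method applied to continuously differentiable equations on a closed convex set. Every accumulation point of the iterates is stationary for the least squares problem. If an accumulation point is a solution near which the mapping and its Jacobian are Lipschitz and an error bound with exponent $\gamma\in(2/3,2)$ holds, then the iterates converge to it with Q-order at least $2\gamma/(2-\gamma)$. The original theorem assumes $\gamma\ge 4/5$. Each assertion comes from comparing the optimal value of a subproblem with its value at one test point.

**Key words:** *constrained equation, Levenberg–Marquardt method, Hölderian error bound, global convergence, superlinear convergence*

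**Mathematics Subject Classification:** *65K05, 90C30, 90C33*

## 1 Introduction

Consider the task of finding a zero of a smooth mapping inside a convex set:
$$F(w)=0,\qquad w\in W. \tag{1.1}$$
Throughout, $F:\Re^n\to\Re^\nu$ is continuously differentiable and $W\subseteq\Re^n$ is nonempty, closed and convex. The associated least squares problem is
$$\min\ \theta(w):=\tfrac12\|F(w)\|^2\qquad \text{s.t.}\quad w\in W. \tag{1.2}$$
Guo and Lin [8] put the Clarke, Mordukhovich and strong stationarity systems of equilibrium programs with shared equilibrium constraints into the form (1.1). They then solve (1.1) by a Levenberg–Marquardt (LM) method with a line search. Their main result [8, Theorem 3.3] concerns the general problem (1.1). It asserts that accumulation points are stationary for (1.2), and that convergence is superlinear under local Lipschitz conditions and a Hölderian error bound with exponent $\gamma\ge4/5$ at a solution where the iterates accumulate. Their proof quotes the convergence theorem for gradient projection [3, Proposition 2.3.3] and a local convergence theorem from their work with Ye; see [9].

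The study of LM methods under error bounds starts with Yamashita and Fukushima [15], whose damping parameter is $\|F(w)\|^2$. Kanzow, Yamashita and Fukushima [10] add convex constraints and a projected gradient safeguard. The larger parameter $\eta\|F(w)\|$ used in [8] is harder to analyze, because the argument of [15, 10] then gives too low an order. For Lipschitzian error bounds, quadratic convergence with this parameter is proved by Fan and Yuan [5] without constraints, and by Behling and Fischer [2] and Marumo, Okuno and Takeda [12] with constraints. Hölderian conditions are studied in [1, 9, 13], and [6] surveys the field.

Our aim is to prove the whole theorem of [8] from elementary calculus. Two observations shorten the work. First, the LM direction and the projected gradient direction minimize quadratics of the same form, so one estimate covers both line searches. Second, the basic inequality of [15] already contains the full order of convergence, provided that a negative term usually discarded from it is kept. We therefore need no singular value decomposition, no optimality system for the LM subproblem, and no earlier convergence theorem. The same proof lowers the threshold from $\gamma\ge4/5$ to $\gamma>2/3$. Section 2 recalls the algorithm, Section 3 contains the complete proof, and Section 4 compares it with earlier ones.

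We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathcal B_\delta(w)$ for the open ball of radius $\delta$ about $w$, and $P_W$ for the projection onto $W$. The solution set of (1.1) is $W^*$. The transposed Jacobian is $\nabla F(w)$, so that $\nabla\theta(w)=\nabla F(w)F(w)$. A point $w\in W$ is *stationary* if $\nabla\theta(w)^T(z-w)\ge0$ for all $z\in W$ or, equivalently, if $w=P_W(w-\nabla\theta(w))$.

## 2 Algorithm and Assumptions

The method below is that of [8], with its two line searches written as one rule.

**Global Algorithm:**

**Step 0:** Fix $w^0\in W$, $\eta,\rho>0$, $\ell>1$ and $\sigma,\varrho,\varsigma\in(0,1)$. Put $k:=0$.

**Step 1:** Stop if $w^k$ is stationary, in particular if $F(w^k)=0$. Otherwise let $d^k$ be the unique solution of the strongly convex program
$$\min_d\ \tfrac12\|F(w^k)+\nabla F(w^k)^Td\|^2+\tfrac{\eta}{2}\|F(w^k)\|\,\|d\|^2\qquad\text{s.t.}\quad w^k+d\in W. \tag{2.1}$$

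**Step 2:** Stop if $d^k=0$.

**Step 3:** If
$$\|F(w^k+d^k)\|\le\varsigma\|F(w^k)\|, \tag{2.2}$$
put $w^{k+1}:=w^k+d^k$, increase $k$ by one and return to Step 1.

**Step 4:** Define the search path
$$p^k(t):=\begin{cases}w^k+td^k&\text{if }\nabla\theta(w^k)^Td^k\le-\rho\|d^k\|^\ell,\\ P_W(w^k-t\nabla\theta(w^k))&\text{otherwise.}\end{cases}$$
Let $t_k$ be the largest $t\in\{1,\varrho,\varrho^2,\dots\}$ with
$$\theta(p^k(t))\le\theta(w^k)+\sigma\nabla\theta(w^k)^T(p^k(t)-w^k). \tag{2.3}$$
Put $w^{k+1}:=p^k(t_k)$, increase $k$ by one and return to Step 1.

The rate of convergence is obtained under the following hypothesis, which is [8, Assumption 3.1].

**Assumption 2.1.** The point $w^*$ belongs to $W^*$, and there are $c,L>0$, $\delta\in(0,1]$ and $\gamma\in[\frac12,2)$ such that

(A1) $F$ and $\nabla F$ are $L$-Lipschitz on $\mathcal B_{2\delta}(w^*)$;

(A2) $c\,\mathrm{dist}^{1/\gamma}(w,W^*)\le\|F(w)\|$ for all $w\in\mathcal B_\delta(w^*)\cap W$.

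We set $\tau:=2\gamma/(2-\gamma)$. Then $2/\tau=2/\gamma-1$, and $\tau>1$ exactly when $\gamma>2/3$. Condition (A1) gives the Taylor estimate
$$\|F(y)-F(w)-\nabla F(w)^T(y-w)\|\le\tfrac L2\|y-w\|^2,\qquad w,y\in\mathcal B_{2\delta}(w^*). \tag{2.4}$$

## 3 Convergence of the Algorithm

An iteration depends only on the point where it starts. In the two lemmas we therefore drop the index and write $w$, $d$, $p(t)$, $w^+$ for $w^k$, $d^k$, $p^k(t)$, $w^{k+1}$. We first examine an iteration near a nonstationary point.

**Lemma 3.1.** *Let $\bar w\in W$ be nonstationary. There is $\varepsilon>0$ such that, from every $w\in W$ close enough to $\bar w$, the algorithm produces a point $w^+\in W$ with $\theta(w^+)\le\theta(w)-\varepsilon$.*

*Proof.* Since $F(\bar w)\ne0$, we may restrict attention to points with $\theta(w)\ge\theta(\bar w)/2>0$. Put $g:=\nabla\theta(w)$. For either path in Step 4 and any $t\in(0,1]$, define $v$ by $p(t)=w+tv$. Then $v$ minimizes a quadratic
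$$u\mapsto g^Tu+\tfrac12u^TBu$$
over a set containing $W-w$. On the straight path, $v=d$, the set is $W-w$, and $B=\nabla F(w)\nabla F(w)^T+\eta\|F(w)\|I$. On the projected path, $B=I$ and the set is $t^{-1}(W-w)$, which contains $W-w$ by convexity. For $w$ near $\bar w$, the eigenvalues of both matrices lie in a fixed interval $[m,M]$ with $m>0$.

A short move from $\bar w$ along a feasible descent direction gives a point $z\in W$ with $\nabla\theta(\bar w)^T(z-\bar w)+\frac M2\|z-\bar w\|^2<0$. Compare $v$ with $u=z-w$. By continuity, there is $a>0$ such that, for all $w\in W$ near $\bar w$,
$$g^Tv+\tfrac m2\|v\|^2\ \le\ g^T(z-w)+\tfrac M2\|z-w\|^2\ \le\ -a. \tag{3.1}$$
Thus $w$ is nonstationary and $d\neq0$, so the algorithm does not stop. Moreover, on both paths and for all $t\in(0,1]$,
$$g^Tv\le-a,\qquad \|v\|\le 2\|g\|/m.$$

The vectors $v$ are therefore uniformly bounded. As $\nabla\theta$ is continuous at $\bar w$, there is a power $\bar t$ of $\varrho$ such that, for $t=\bar t$ and all $w\in W$ near $\bar w$, we have $(\nabla\theta(\xi)-g)^Tv\le(1-\sigma)a$ at every point $\xi$ between $w$ and $w+\bar tv$. By the mean value theorem,
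$$\theta(w+\bar tv)-\theta(w)\le\bar t\,\big(g^Tv+(1-\sigma)a\big)\le\sigma\bar t\,g^Tv.$$
So $\bar t$ passes the test (2.3). If Step 4 is used, its stepsize is at least $\bar t$, and $\theta$ falls by at least $\sigma\bar ta$. If Step 3 is used, $\theta$ falls by at least $(1-\varsigma^2)\theta(\bar w)/2$. □

Taking $\bar w=w^k$ shows that the algorithm is well defined, lowers $\theta$ at each iteration, and stops only at a stationary point. We turn to an iteration near a solution.

**Lemma 3.2.** *Let Assumption 2.1 hold with $\gamma>2/3$. There is $\kappa>0$ such that, for every $w\in W\setminus W^*$ close enough to $w^*$, the step $d$ passes the test (2.2), so that $w^+=w+d$, and*
$$\|d\|\le2\,\mathrm{dist}(w,W^*),\qquad \mathrm{dist}(w^+,W^*)\le\kappa\,\mathrm{dist}^\tau(w,W^*).$$

*Proof.* Put $f:=\|F(w)\|$ and $r:=\mathrm{dist}(w,W^*)$, and let $f_+$ and $r_+$ be the same quantities at $w+d$. Let $z$ be a point of the closed set $W^*$ nearest to $w$. As $w\to w^*$, we have $r\to0$ and $z\to w^*$. Hence, near $w^*$,
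$$c\,r^{1/\gamma}\le f\le Lr. \tag{3.2}$$
If $\gamma>1$, no small $r>0$ satisfies (3.2), and there is nothing to prove. So let $\gamma\le1$, which gives $\tau\le2$. Since $1/\gamma<2$, (3.2) shows that $r^2/f\to0$ as $w\to w^*$.

Compare $d$ with $z-w$ in (2.1), and use (2.4) with $y=z$:
$$\|F(w)+\nabla F(w)^Td\|^2\le\tfrac{L^2}{4}r^4+\eta f\,\big(r^2-\|d\|^2\big). \tag{3.3}$$
The left side is nonnegative, so $\|d\|^2\le\big(1+\frac{L^2r^2}{4\eta f}\big)r^2$. Near $w^*$ it follows that $\|d\|\le2r$, $r_+\le3r$ and $w+d\in\mathcal B_\delta(w^*)\cap W$.

The triangle inequality $r\le\|d\|+r_+$ bounds the last term of (3.3):
$$r^2-\|d\|^2\le2r\,(r-\|d\|)\le2r\,r_+. \tag{3.4}$$
Also, (2.4) with $y=w+d$ gives $f_+\le\|F(w)+\nabla F(w)^Td\|+2Lr^2$. Squaring, and inserting (3.3) and (3.4), we obtain
$$f_+^2\le2\big(\tfrac{L^2}{4}r^4+2\eta f\,r\,r_+\big)+8L^2r^4\le 9L^2r^4+4\eta f\,r\,r_+. \tag{3.5}$$

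Both remaining claims follow from (3.5). First, because $r_+\le3r$,
$$(f_+/f)^2\le9L^2(r^2/f)^2+12\eta\,(r^2/f)\to0,$$
so (2.2) holds near $w^*$. In particular $d\ne0$. The point $w$ is then nonstationary, since at a stationary point the convex program (2.1) is solved by $d=0$. Hence $w^+=w+d$.

Second, if $r_+\le r^2$, then $r_+\le r^\tau$ because $r\le1$. If $r_+>r^2$, then (A2), (3.5) and $f\le Lr$ give
$$c^2r_+^{2/\gamma}\le f_+^2\le(9L^2+4\eta L)\,r^2r_+.$$
Dividing by $c^2r_+$ yields $r_+^{2/\tau}\le Cr^2$ with $C:=(9L^2+4\eta L)/c^2$. Thus $\kappa:=\max\{1,C^{\tau/2}\}$ works. □

We can now prove [8, Theorem 3.3], with $\gamma>2/3$ in place of $\gamma\ge4/5$.

**Theorem 3.3.** *Let $F$ be continuously differentiable, let $W$ be nonempty, closed and convex, and let the global algorithm start at $w^0\in W$. Either it stops at a stationary point of (1.2), or it generates an infinite sequence $\{w^k\}$ with the following properties.*

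(i) *Every accumulation point of $\{w^k\}$ is a stationary point of (1.2).*

(ii) *If Assumption 2.1 holds with $\gamma>2/3$ at an accumulation point $w^*$, then the whole sequence converges to the solution $w^*$ of (1.1) with Q-order at least $\tau=2\gamma/(2-\gamma)>1$. More precisely, there is $\kappa>0$ such that, for all large $k$,*
$$\mathrm{dist}(w^{k+1},W^*)\le\kappa\,\mathrm{dist}^\tau(w^k,W^*),\qquad \|w^{k+1}-w^*\|\le4\kappa\,\|w^k-w^*\|^\tau.$$

*Proof.* Finite termination was dealt with after Lemma 3.1, so let the sequence be infinite. Then no iterate lies in $W^*$.

(i) The values $\theta(w^k)$ decrease and are nonnegative, so $\theta(w^k)-\theta(w^{k+1})\to0$. By Lemma 3.1, a nonstationary accumulation point would make infinitely many of these differences at least $\varepsilon$.

(ii) Put $r_k:=\mathrm{dist}(w^k,W^*)\le\|w^k-w^*\|$. Choose $R>0$ so small that Lemma 3.2 applies in $\mathcal B_R(w^*)$ and $\kappa R^{\tau-1}\le\frac12$. Whenever $w^k\in\mathcal B_R(w^*)$,
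$$r_{k+1}\le\kappa r_k^\tau\le\tfrac12r_k,\qquad \|w^{k+1}-w^k\|\le2r_k\le4(r_k-r_{k+1}). \tag{3.6}$$
Pick $K$ with $\|w^K-w^*\|<R/5$. If $w^K,\dots,w^{j-1}$ lie in $\mathcal B_R(w^*)$, summing (3.6) gives
$$\|w^j-w^*\|\le\|w^K-w^*\|+4r_K<R.$$
By induction, (3.6) holds for all $k\ge K$. Hence $r_k\to0$, and $\|w^j-w^k\|\le4r_k$ for $j\ge k\ge K$. Letting $w^j\to w^*$ along a subsequence, we get $\|w^k-w^*\|\le4r_k$. Therefore $w^k\to w^*$ and
$$\|w^{k+1}-w^*\|\le4r_{k+1}\le4\kappa r_k^\tau\le4\kappa\|w^k-w^*\|^\tau,\qquad k\ge K.\qquad\square$$

The range $1<\gamma<2$ is kept only to match [8]. By (3.2), all points of $W$ near $w^*$ are then solutions, so the algorithm stops once it comes near $w^*$. Lee and Wright [11] note the same degeneracy for proximal Newton methods.

## 4 Comparison with Earlier Proofs

Several ingredients of Section 3 are classical. Proving stationarity by a locally uniform decrease is the scheme of Polak [14], and the description of projected steps by quadratic programs is standard [3, Section 2.3]. Inequality (3.3) and the resulting bound on $\|d\|$ go back to [15, 10], as does the use of a summable bound on the steps to keep LM iterates in a ball. The inequality $r\le\|d\|+r_+$ is commonly used after a rate has been proved, to transfer it from distances to iterates; see [10] and [7, Lemma 8]. Our contribution is to use it inside (3.3), where it produces the rate, and to treat both line searches by (3.1). We do not know of an earlier proof along these lines.

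**Stationarity.** The proof in [8] separates the three kinds of step. It refers to [3] for projected gradient steps. For line search steps along $d^k$, it distinguishes two cases for the stepsizes, shows that $d^k\to0$, and passes to the limit in the variational inequality of (2.1). Lemma 3.1 replaces all of this, including the quoted theorem. It never uses the rule by which Step 4 selects a path, so Theorem 3.3 holds for every such rule.

**Order of convergence.** Discarding $-\|d\|^2$ in (3.3), as in [15, 10], gives only $f_+=O(r^{3/2})$. The resulting order $3\gamma/2$ is smaller than $\tau$ for $\gamma>2/3$. The proofs known to us improve on this estimate by a second argument, made after the bound on $\|d\|$:

- Fan and Yuan [5] split the Jacobian by a singular value decomposition and use perturbation bounds for singular values. This route is still followed in recent work [4].
- Behling and Fischer [2] regard the new iterate as a solution of a perturbed optimality system. They prove a stability property of that system and estimate the perturbation.
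- Ahookhosh et al. [1] and Marumo, Okuno and Takeda [13, Proposition 5.1] introduce a second solution, nearest to the new iterate, and estimate gradient terms at that iterate. These arguments are the closest to ours.

Here the second argument is the single line (3.4), and the subproblem is not examined again. Several of these papers also treat inexact steps or more general problems. Our comparison concerns only the exact subproblem (2.1).

**Acceptance of the full step.** In [8], the test (2.2) is deduced from the rate for the distances through a further use of the error bound. That deduction needs $\tau\gamma>1$, which is why $\gamma\ge4/5$ is assumed there. We read (2.2) directly from (3.5).

The following example shows that the shorter argument loses nothing in the exponent of Lemma 3.2.

**Example 4.1.** Let $2/3<\gamma\le1$, $\eta=1$, $F(x,y):=y$ and $W:=\{(x,y)\mid y\ge|x|^{1/\gamma}\}$. Then $W^*=\{0\}$, and $\|(x,y)\|\le2y^\gamma$ on $W\cap\mathcal B_1(0)$. So Assumption 2.1 holds at the origin. Take $w=(s,s)$ with small $s>0$, so that $r=\sqrt2\,s$. The point $w+d$ minimizes
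$$q(x,y):=y^2+s(x^2+y^2)-2s^2(x+y)$$
over $W$. Since $2\tau/\gamma=\tau+2$ and $\tau>1$,
$$-2\sqrt2\,s^2r_+\le q(w+d)\le q(s^\tau,s^{\tau/\gamma})\le-(1-o(1))\,s^{\tau+2}\qquad(s\to0).$$
Hence $r_+\ge s^\tau/3$ for small $s$, and the one-step estimate of Lemma 3.2 fails for every exponent larger than $\tau$.

## 5 Conclusions

We have proved the convergence theorem of Guo and Lin from two comparisons of objective values. Testing at a point of descent gives stationarity of accumulation points for continuously differentiable $F$. Under Assumption 2.1 with $\gamma>2/3$, testing at the nearest solution gives the bound on the step, its acceptance and the order $2\gamma/(2-\gamma)$. Theorem 3.3 can therefore replace [8, Theorem 3.3] wherever that result is used, in particular for the stationarity systems of equilibrium programs with shared equilibrium constraints.
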